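# Worst-case residuals of the shrinking projection method for a family of pseudocontractive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pseudocontractive mapping; Shrinking projection algorithm; Common fixed point; Lower bound

**Abstract.** We determine, up to absolute constants, how large the residuals of the cyclic shrinking projection method of Tang, Peng and Liu can be. Consider $N\ge2$ pseudocontractions with Lipschitz constant $L\ge2$, a constant step $\alpha\le1/(4L)$, inner steps at most $1/(10L)$, and a starting point within distance $D$ of a common fixed point. After the first $N+1$ iterates, group the iterations into blocks of $\lceil\frac1{\alpha L}\log\frac1{\alpha L}\rceil$ cycles. The largest residuals in the blocks form a sequence of $\ell^2$ norm $O(LD)$. Conversely, for an absolute $c>0$, every finite positive sequence of $\ell^2$ norm at most $cLD$ bounds the residuals from below, block by block, for some run in a Euclidean space of suitable dimension. Thus the last iterate has no uniform rate. For small $\varepsilon$, the best steps allowed by the original convergence theorem need order $(L^3\log L)D^2/\varepsilon^2$ cycles to reach residual $\varepsilon$ in the worst case. For a single mapping, the upper bound holds without the logarithm.

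## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, $P_C$ is the metric projection onto $C$, and $F(T)$ is the fixed point set of a mapping $T$.

**Definition 1.1** ([1]). A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone, that is, $\langle(I-T)x-(I-T)y,x-y\rangle\ge0$ for all $x,y\in C$.

Ishikawa [2] approximated fixed points of Lipschitz pseudocontractions on compact convex sets, a setting in which Mann's iteration can fail [3]. Without compactness, strong convergence can be obtained by projecting the starting point onto outer approximations of the solution set. This idea goes back to Haugazeau [4]; see also [5,6]. In the shrinking projection method of Takahashi, Takeuchi and Kubota [7], the approximations are nested. Yao, Liou and Marino [8] adapted the method to one Lipschitz pseudocontraction, and an Ishikawa step was added in [9].

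Tang, Peng and Liu [10] then treated a family $T_1,\dots,T_N:C\to C$ of pseudocontractions with a common Lipschitz constant $L\ge1$ and $F=\bigcap_iF(T_i)\ne\emptyset$. Given $x_0\in H$, they set $C_1=C$, $x_1=P_Cx_0$ and

$$
\begin{cases}
z_n=(1-\beta_n)x_n+\beta_nT_{[n]}x_n,\\
y_n=(1-\alpha_n)x_n+\alpha_nT_{[n]}z_n,\\
C_{n+1}=\{w\in C_n:\|\alpha_nA_{[n]}y_n\|^2\le2\alpha_n\langle x_n-w,A_{[n]}y_n\rangle\\
\qquad\qquad+2\alpha_n\beta_nL\|A_{[n]}x_n\|\,\|y_n-x_n+\alpha_nA_{[n]}y_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{1.1}
$$

Here $A_i=I-T_i$, and $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. We call $N$ consecutive steps a *cycle*.

**Theorem 1.1** ([10]). *Let $\alpha_n,\beta_n\in(0,1)$ satisfy $\inf_n\alpha_n>0$, $\sup_n\alpha_n<(1+L)^{-2}$ and $\beta_n\to0$. Then $x_n\to P_Fx_0$ in norm.*

This theorem gives no estimate for the residual

$$r(x)=\max_{1\le i\le N}\|x-T_ix\|.$$

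Let $D\ge\|x_0-P_Fx_0\|$. The standard estimate for such methods is $\sum_n\|x_{n+1}-x_n\|^2\le D^2$; see Bauschke and Combettes [5], Chancelier [11, Theorem 22] and the survey [12]. For (1.1) with step $\alpha$ and small $\beta_n$, it yields residual $\varepsilon$ within $O(D^2/(\alpha\varepsilon)^2)$ cycles. For the largest steps in Theorem 1.1, this is $O(L^4D^2/\varepsilon^2)$.

The closest lower bounds we know of are Pang's examples of slow convergence of Haugazeau's algorithm [13], which keeps only two half-spaces. Quantitative results for Ishikawa's iteration appear in [14]. For one nonexpansive mapping, Halpern's iteration attains the optimal last-iterate rate, which has order $D/n$ [15].

The purpose of this paper is to find the best possible residual estimate for (1.1). We assume throughout that

$$0<\alpha_n\le\frac1{4L},\qquad0\le\beta_n\le\frac1{10L}.\tag{1.2}$$

The first condition admits all the steps in Theorem 1.1. The second holds there for large $n$, and we impose it for all $n$ to obtain uniform estimates. For $0<\alpha\le1/(4L)$, put

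$$W=\left\lceil\frac1{\alpha L}\log\frac1{\alpha L}\right\rceil,$$

and divide the indices into the blocks

$$I_0=\{1,\dots,N+1\},\qquad I_j=\{n:(j-1)NW<n-N-1\le jNW\}\quad(j\ge1).$$

Theorem 3.1 shows that, if all $\alpha_n\ge\alpha$, then

$$\sum_{j\ge0}\max_{n\in I_j}r(x_n)^2=O(L^2D^2).$$

Our main result, Theorem 3.2, is a converse. If $N\ge2$, $L\ge2$ and all $\alpha_n\le\alpha$, then any finitely many residual levels compatible with this inequality can be maintained throughout the blocks $I_1,I_2,\dots$, up to an absolute factor. It is similar in spirit to the theorem of Greenbaum, Pták and Strakoš on the convergence curves of GMRES [16].

For constant steps, these two results determine the worst-case complexity of (1.1) and rule out a uniform last-iterate rate. Theorem 3.3 shows that the logarithm in $W$ can be dropped from the upper bound when $N=1$. It is therefore a cost of the passage from one mapping to a family.

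The examples have arbitrary finite length, and their dimension grows with that length. We do not optimize numerical constants.

## 2. Preliminaries

We use the following notation:

(i) $t_n=\|x_n-x_0\|^2$;

(ii) $\lambda=\log(1/(\alpha L))$, so that $\lambda>1$ and $W=\lceil\lambda e^\lambda\rceil$.

Since $2\lambda\le e^\lambda$, we have

$$\lambda\le\alpha LW\le2\lambda,\qquad\log W\ge\lambda,\qquad\lceil\log_2W\rceil\le4\lambda.\tag{2.1}$$

Let $T$ be an $L$-Lipschitz pseudocontraction. Then $A=I-T$ is $2L$-Lipschitz. For $x\in C$ and an index $n$, define

$$z=x-\beta_nAx,\qquad d=x-Tz,\qquad y=x-\alpha_nd,\qquad g=Ay,$$

$$\delta=\alpha_n\left(\tfrac12\|g\|^2-\beta_nL\|Ax\|\,\|g-d\|\right).$$

We call $\{w\in H:\langle g,x-w\rangle\ge\delta\}$ the *cut of $T$ at $x$* for step $n$. It depends only on the values of $T$ at $x,z,y$. In (1.1), $C_{n+1}$ is the intersection of $C_n$ with the cut of $T_{[n]}$ at $x_n$. For that cut we write $g_n$, $\delta_n$ and $r_n=\|A_{[n]}x_n\|$.

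The first lemma is a quantitative form of the basic computation in [8,10].

**Lemma 2.1.** *Every cut of $T$ contains $F(T)$, and*

$$\|d\|\le1.1\|Ax\|,\qquad\|g-Ax\|\le2.2L\alpha_n\|Ax\|\le0.55\|Ax\|,\tag{2.2}$$

$$\tfrac1{30}\alpha_n\|Ax\|^2\le\delta\le2\alpha_n\|Ax\|^2.\tag{2.3}$$

*Moreover, (1.1) is well defined, $t_n\le t_{n+1}\le D^2$, and*

$$\|w-x_n\|^2\le\|w-x_0\|^2-t_n\qquad(w\in C_n).\tag{2.4}$$

**Proof.** We have $\|d-Ax\|=\|Tx-Tz\|\le0.1\|Ax\|$ and $\|g-Ax\|\le2L\alpha_n\|d\|$. This gives (2.2), and also

$$0.45\|Ax\|\le\|g\|\le1.55\|Ax\|,\qquad\|g-d\|\le0.65\|Ax\|\le\|d\|.$$

These inequalities imply (2.3). For $p\in F(T)$, monotonicity gives $\langle g,y-p\rangle\ge0$. Hence

$$\langle g,x-p\rangle\ge\alpha_n\langle g,d\rangle\ge\tfrac12\alpha_n\|g\|^2\ge\delta.$$

Thus $F\subseteq C_{n+1}\subseteq C_n$. Finally, (2.4) is equivalent to the projection inequality $\langle x_n-x_0,w-x_n\rangle\ge0$. □

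The next lemma uses the dyadic splitting familiar from the Rademacher–Menshov inequality and from Young integration [17].

**Lemma 2.2.** *Let $A$ be $2L$-Lipschitz. Suppose that points $v_0,\dots,v_m$ in its domain and real numbers $s_0,\dots,s_m$ satisfy $\|v_l-v_k\|^2\le s_l-s_k$ for $k<l$. Then*

$$\sum_{k=0}^{m-1}\langle Av_k,v_k-v_{k+1}\rangle\le\langle Av_0,v_0-v_m\rangle+L(s_m-s_0)\lceil\log_2m\rceil.$$

**Proof.** Put $\omega(k,l)=\langle Av_k,v_k-v_l\rangle$. For $0<k<m$,

$$
\begin{aligned}
\omega(0,k)+\omega(k,m)-\omega(0,m)&=\langle Av_k-Av_0,v_k-v_m\rangle\\
&\le2L\sqrt{(s_k-s_0)(s_m-s_k)}\le L(s_m-s_0).
\end{aligned}
$$

Take $k=\lceil m/2\rceil$ and apply induction to the two halves. □

To attain this logarithm we use a discrete Hilbert transform, as in the classical examples on triangular truncation [18].

**Lemma 2.3.** *In $\mathbb R^{3W}$, let $u_k=e_1+\dots+e_k$ and $\mathbf 1=u_{3W}$. There is a monotone linear operator $M$ with $\|M\|\le12$ and $M\mathbf 1=0$ such that, for $W\le k<2W$ and $k<l\le3W$,*

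$$2\sqrt W\le\|Mu_k\|\le11\sqrt W,\qquad\langle Mu_k,u_k-u_l\rangle\ge\log W.$$

**Proof.** Let $U$ be the cyclic shift $e_i\mapsto e_{i+1}$, and let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$. Put

$$\Gamma=\sum_{h=1}^W\frac{U^h-U^{-h}}h,\qquad M=3Q-\Gamma.$$

The operator $\Gamma$ is skew and annihilates $\mathbf 1$, so $M$ is monotone and $M\mathbf 1=0$. The eigenvalues of $\Gamma$ have moduli $2|\sum_{h\le W}\sin(h\theta)/h|$ with $0\le\theta\le\pi$. For $\theta>0$, the terms with $h\le1/\theta$ contribute at most $1$ to this sum. By Abel summation, the others contribute at most $\theta/\sin(\theta/2)\le\pi$ in absolute value. Hence $\|M\|\le3+2(1+\pi)<12$.

Since $Mu_k=MQu_k$ and $\Gamma$ is skew, $3\|Qu_k\|\le\|Mu_k\|\le12\|Qu_k\|$. Also,

$$\|Qu_k\|^2=\frac{k(3W-k)}{3W}\in\left[\frac{2W}3,\frac{3W}4\right].$$

This proves the bounds on $\|Mu_k\|$.

Next, $\langle3Qu_k,u_k-u_l\rangle=k(l-k)/W\ge l-k$. For $1\le h\le W$, counting common coordinates gives

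$$\langle U^hu_k,u_l-u_k\rangle\ge1,$$

$$\langle U^{-h}u_k,u_l-u_k\rangle=(l+h-3W)_+\le\frac hW(l-2W)_+\le\frac hW(l-k).$$

Therefore $\langle\Gamma u_k,u_l-u_k\rangle\ge\log W-(l-k)$. Adding the two estimates completes the proof. □

Our last lemma is the main tool. It constructs one pseudocontraction whose first cut is a fixed half-space and whose later cuts meet the boundary of that half-space in prescribed sets. We prescribe finitely many values of the mapping and then interpolate, as is done in performance estimation [19]. The interpolation uses Kirszbraun's theorem [20]: a nonexpansive mapping from a subset of a Euclidean space into that space extends to a nonexpansive mapping of the whole space.

**Lemma 2.4.** *Let $L\ge2$. Let $E$ be a Euclidean space, and write the points of $H=E\oplus\mathbb Rf$, where $\|f\|=1$, as $w+sf$. Suppose that points $Y_0,\dots,Y_{m-1},q\in E$, a linear functional $\psi$ and affine functions $\sigma_0,\dots,\sigma_{m-1}$ on $E$ satisfy*

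(a) *$1\le\psi(Y_k)\le1.01$ and $\psi(q)=0$;*

(b) *$\sigma_k(Y_k)=-1$, and $\sigma_k(Y_l)\ge-0.6$ for $l\ne k$;*

(c) *$\sigma_k(0)\ge3$ and $\sigma_k(q)\ge3$.*

*Then, for every sufficiently small $\rho>0$, there are $s_*\in(0,\rho^3]$, numbers $\theta_k>0$ and a $2$-Lipschitz pseudocontraction $T:H\to H$ such that*

(i) *$T$ fixes $p=q-\rho^2f$;*

(ii) *the cut of $T$ at $s_*f$ for step $1$ is $\{w+sf:s\le0\}$;*

(iii) *the cut of $T$ at $Y_k$ for step $(k+1)N+1$ is $\{w+sf:s+\theta_k\sigma_k(w)\ge0\}$.*

**Proof.** In this proof, $O(\cdot)$ refers to $\rho\to0$ with all other data fixed. Define the skew operator

$$S(w+sf)=\rho\,(s\nabla\psi-\psi(w)f).$$

First consider step $n$ at a point $x$ for the affine operator $u\mapsto Su+G$, where $G$ is a constant vector. With $b=Sx+G$,

$$d=(1+\beta_n)b-\beta_nSb,\qquad g=b-\alpha_nSd.$$

The linear map $b\mapsto g$ is $I+O(\rho)$, so it is invertible. We may therefore prescribe $g$, and then

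$$b=g+O(\rho\|g\|),\qquad d=(1+\beta_n)g+O(\rho\|g\|),\qquad G=g-Sy.\tag{2.5}$$

The resulting $\delta=\delta(g)$ is continuous in $g$ and independent of $x$. It equals $\alpha_n(\frac12-\beta_n^2L+O(\rho))\|g\|^2$ and is at most $\frac12\alpha_n\|g\|^2$. Thus

$$0.48\,\alpha_n\|g\|^2\le\delta(g)\le0.5\,\alpha_n\|g\|^2.\tag{2.6}$$

Call $\{x,z,y\}$ the *cluster* of this step. Any operator that agrees with $u\mapsto Su+G$ on the cluster produces the same cut.

For step $1$, prescribe $g_*=\rho^3f$ at $x=s_*f$, where $s_*=\delta(g_*)/\rho^3$. This gives the cut in (ii). The points of its cluster and its constant vector $G_*$ are all $O(\rho^3)$.

For step $n=(k+1)N+1$, prescribe at $x=Y_k$ the value

$$g=-\rho\psi(Y_k)f-\alpha_n\rho^2c_k\nabla\sigma_k.$$

By (a) and (2.6), the continuous function $c_k\mapsto\delta(g)/(\alpha_n\rho^2)$ maps $[0.48,0.52]$ into itself. Choose $c_k$ to be a fixed point. Since $\sigma_k(Y_k)=-1$, we obtain the cut in (iii), with $\theta_k=\alpha_n\rho c_k/\psi(Y_k)$. Its cluster lies within $O(\rho)$ of $Y_k$. By (2.5), its constant vector is

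$$G_k=g-SY_k+\alpha_nSd=-\alpha_n\rho^2\nabla\chi_k+O(\rho^3),$$

where $\chi_k=c_k\sigma_k+(1+\beta_n)\psi(Y_k)\psi$.

Finally, regard $\{p\}$ as a cluster with constant vector $G_p=-Sp=\rho^3\nabla\psi$.

We claim that any points $u,u'$ of different clusters, with constant vectors $G,G'$, satisfy

$$\langle G-G',u-u'\rangle>\|G-G'\|^2.\tag{2.7}$$

Conditions (a)–(c) give

$$\chi_k(Y_l)-\chi_k(Y_k)\ge0.48\cdot0.4-1.1\cdot0.01>0.1\qquad(l\ne k),$$

$$\chi_k(Y)-\chi_k(Y_k)\ge0.48\cdot4-1.1\cdot1.01>0.1\qquad(Y\in\{0,q\}).$$

Hence, if $u$ lies in the cluster at $Y_k$ and $u'$ lies in any other cluster,

$$\langle G_k,u-u'\rangle\ge0.1\,\alpha_{(k+1)N+1}\,\rho^2+O(\rho^3).$$

All the constant vectors are $O(\rho^2)$, and $G_*,G_p$ are $O(\rho^3)$. This proves (2.7) whenever one of the two clusters belongs to some $Y_k$.

For the remaining pair, let $y_*$ be the point $y$ of step $1$. Since $S$ is skew,

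$$\langle G_*-G_p,y_*-p\rangle=\langle g_*,y_*-p\rangle=\rho^5+O(\rho^6).$$

Replacing $y_*$ by another point of its cluster changes the left side by $O(\rho^6)$. Also $\|G_*-G_p\|^2=O(\rho^6)$. This proves (2.7).

In particular, the clusters are disjoint. Let $\mathcal G$ assign to each of their points the corresponding constant vector. By (2.7), $I-2\mathcal G$ is nonexpansive, so it extends to a nonexpansive mapping $R:H\to H$. Extend $\mathcal G$ as $(I-R)/2$. Then $\mathcal G$ is monotone, and both $\mathcal G$ and $I-\mathcal G$ are nonexpansive. Once $\|S\|\le1$, the mapping $T=I-S-\mathcal G$ has all the required properties. □

## 3. Main results

**Theorem 3.1.** *Let $N\ge1$ and $L\ge1$. Assume (1.2) and $\alpha_n\ge\alpha$ for all $n$. Then every run of (1.1) with $\|x_0-P_Fx_0\|\le D$ satisfies*

$$\sum_{j\ge0}\max_{n\in I_j}r(x_n)^2\le2\cdot10^6L^2D^2.\tag{3.1}$$

**Proof.** We show that, for every $n$,

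$$r(x_n)^2\le10^6L^2(t_{n+NW}-t_n).\tag{3.2}$$

Write $r=r(x_n)=\|A_ix_n\|$ and $\Delta=t_{n+NW}-t_n$, and suppose that $L\sqrt\Delta<10^{-3}r$. By (2.4),

$$0.99r\le\|A_ix_k\|\le1.01r\qquad(n\le k\le n+NW).\tag{3.3}$$

Let $n_0<\dots<n_{W-1}$ be the steps in $[n,n+NW)$ that use $T_i$, and put $n_W=n+NW$. If $k=n_j$ and $l=n_{j+1}$, then $x_l\in C_{k+1}$. Lemma 2.1 therefore gives

$$\langle A_ix_k,x_k-x_l\rangle\ge\delta_k-\|g_k-A_ix_k\|\sqrt\Delta\ge\alpha_kr_k\left(\frac{r_k}{30}-2.2L\sqrt\Delta\right)\ge\frac{\alpha r^2}{40}.$$

Summing and using Lemma 2.2 and (2.1), we obtain

$$\frac{\lambda r^2}{40L}\le\frac{W\alpha r^2}{40}\le1.01r\sqrt\Delta+4\lambda L\Delta<\left(1.01\cdot10^{-3}+4\cdot10^{-6}\lambda\right)\frac{r^2}L.$$

This is impossible because $\lambda>1$, so (3.2) holds.

Apply (3.2) to a maximizing index $n\in I_j$ for each $j$. The indices from $n$ to $n+NW$ lie in $I_j\cup I_{j+1}$. Thus each increment of $\{t_k\}$ is counted at most twice, and (3.1) follows. □

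**Theorem 3.2.** *Let $N\ge2$, $L\ge2$ and $0<\alpha\le1/(4L)$. Fix parameter sequences satisfying (1.2) and $\alpha_n\le\alpha$ for all $n$. Let $\varepsilon_1,\dots,\varepsilon_J$ be arbitrary positive numbers, and put $\varepsilon_0=\min_{1\le j\le J}\varepsilon_j$. Then there are $L$-Lipschitz pseudocontractions $T_1,\dots,T_N$ of $C=H=\mathbb R^{3JW+4}$ with $F\ne\emptyset$, and a point $x_0$, such that*

$$L\|x_0-P_Fx_0\|\le10^8\Big(\sum_{j=1}^J\varepsilon_j^2\Big)^{1/2}\tag{3.4}$$

*and the sequence generated by (1.1) satisfies*

$$r(x_n)\ge\varepsilon_j\qquad(n\in I_j,\ 0\le j\le J).\tag{3.5}$$

*The mapping $T_2$ can be taken affine, and $T_i=I$ for $i\ge3$.*

**Proof.** The mapping $T_2$ will have large residuals along a staircase, and $T_1$ will make the iterates climb it.

*Step 1. The mapping $T_2$.* Put

$$\ell=10^{-5}L,\qquad\xi_j=\frac{\varepsilon_j}{\ell\sqrt W},\qquad m=JW.$$

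Take orthogonal sums

$$E=\mathbb R^2\oplus E_1\oplus\dots\oplus E_J\oplus\mathbb Rf',\qquad H=E\oplus\mathbb Rf,$$

where each $E_j$ is a copy of $\mathbb R^{3W}$ and $f,f'$ are unit vectors. A superscript $j$ denotes a vector placed in $E_j$.

Choose $v_*\in\mathbb R^2$ with $\|v_*\|=2\varepsilon_0/\ell$, and let $\mathcal R$ be the rotation of $\mathbb R^2$ through a right angle. Define $A$ separately on the summands. On $\mathbb R^2$ it is $v\mapsto\ell\mathcal R(v-v_*)$. On each $E_j$ it is $\ell M$, with $M$ from Lemma 2.3. On the last two summands it is zero.

Then $A$ is affine, monotone and $12\ell$-Lipschitz. Hence $T_2=I-A$ is an $L$-Lipschitz pseudocontraction. Its cuts do not involve the coordinates along $f$ and $f'$. Until Step 5 we regard them as subsets of $E$.

Let $V_0$ be the cut of $T_2$ at $0$ for step $2$. Then $V_0=\{\phi\ge1\}$, where $\phi(w)=-\langle g,w\rangle/\delta$ depends only on the component in $\mathbb R^2$. For this cut $\langle g,y-v_*\rangle=0$, so Lemma 2.1 gives

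$$\phi(v_*)=\phi(y)=\alpha_2\langle g,d\rangle/\delta\le52.\tag{3.6}$$

Let $X_0\in\mathbb R^2$ be the point of least norm in $V_0$. Then $\phi(w)=\langle X_0,w\rangle/\|X_0\|^2$. Since $\|A0\|=2\varepsilon_0$ and $\|X_0\|=\delta/\|g\|\le\alpha\|g\|/2\le2\alpha\varepsilon_0$, we have

$$\varepsilon_0\le\|AX_0\|\le3\varepsilon_0.\tag{3.7}$$

*Step 2. The staircase.* We call the points

$$X(j,l)=X_0+\sum_{h<j}\xi_h\mathbf 1^h+\xi_ju_l^j\qquad(1\le j\le J,\ 1\le l\le3W)$$

*vertices*, and order them lexicographically. For $k=(j-1)W+i$ with $1\le i\le W$, set $X_k=X(j,W+i-1)$. From now on, $j$ denotes the index associated with $k$ in this way. Lemma 2.3 and (3.7) give

$$2\varepsilon_j\le\|AX_k\|\le12\varepsilon_j.\tag{3.8}$$

For $1\le k\le m$, let $V_k$ be the cut of $T_2$ at $X_k$ for step $kN+2$, with data $g,\delta$. Since $M\mathbf 1=0$, both $AX_k$ and $g$ lie in $\mathbb R^2\oplus E_j$. Moreover,

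$$\|g-AX_k\|\le12\ell\alpha\|d\|\le160\ell\alpha\varepsilon_j,\qquad\delta\le288\alpha\varepsilon_j^2.$$

Let $w$ be any vertex after $X_k$. Then $X_k-w$ has no component in $\mathbb R^2$, and its component in $E_j$ has norm at most $\xi_j\sqrt{2W}=\sqrt2\,\varepsilon_j/\ell$. By Lemma 2.3 and (2.1),

$$\langle g,X_k-w\rangle\ge\ell\xi_j^2\log W-230\alpha\varepsilon_j^2\ge\left(\frac L{2\ell}-230\right)\alpha\varepsilon_j^2\ge100\,\delta.\tag{3.9}$$

Thus $V_k$ contains every vertex after $X_k$. It also contains the point $Z_k$ lying one hundredth of the way from $X_k$ to the next vertex.

*Step 3. A run in $E$.* The increments $\Delta_l=X_{l+1}-X_l$, $0\le l<m$, have disjoint supports and are orthogonal to $X_0$. Put

$$\pi_{-1}=\phi,\qquad\pi_l(w)=\frac{\langle\Delta_l,w\rangle}{\|\Delta_l\|^2},$$

$$\tilde\sigma_l=(\pi_l-1)-\tfrac12(\pi_{l-1}-1)-5(\phi-1),\qquad K_l=\{w\in E:\tilde\sigma_l(w)\ge0\}.$$

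We have $\pi_l(X_k)=1$ for $l<k$ and $\pi_l(X_k)=0$ for $l\ge k$. Therefore

$$\tilde\sigma_l(X_k)=\begin{cases}0,&l<k,\\-1,&l=k,\\-1/2,&l>k.\end{cases}\tag{3.10}$$

Consider the half-spaces in the order

$$V_0,\ K_0,\ V_1,\ K_1,\ \dots,\ K_{m-1},\ V_m.\tag{3.11}$$

For $k\ge1$, let $\Omega_k$ be the intersection of those up to $K_{k-1}$. At $X_k$ and at every later vertex, $\pi_l=1$ for $-1\le l<k$. Together with (3.9), this shows that all these points lie in $\Omega_k$. By convexity, $Z_k\in\Omega_k\cap V_k$.

If $w\in\Omega_k$, induction on $l$ gives $\pi_l(w)-1\ge5(\phi(w)-1)\ge0$ for $0\le l<k$. Bessel's inequality then yields

$$
\begin{aligned}
\|w\|^2&\ge\phi(w)^2\|X_0\|^2+\sum_{l=0}^{k-1}\pi_l(w)^2\|\Delta_l\|^2\\
&\ge\|X_k\|^2+10(\phi(w)-1)\|X_k-X_0\|^2.
\end{aligned}\tag{3.12}
$$

Hence $X_k$ is the point of least norm in $\Omega_k$.

Let $Y_k$ be the point of least norm in $\Omega_k\cap V_k$, and put $Y_0=X_0$. For $k\ge1$,

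$$\|Y_k\|^2\le\|Z_k\|^2=\|X_k\|^2+10^{-4}\xi_j^2.$$

Using the projection inequality for $X_k$, then (3.12) and $\|X_k-X_0\|\ge\xi_j$, we obtain

$$\|Y_k-X_k\|\le\xi_j/100,\qquad1\le\phi(Y_k)\le1+10^{-5}.\tag{3.13}$$

The point $Y_k$ has no component along $f'$ or in $E_{j+1},\dots,E_J$, because the inequalities defining $\Omega_k\cap V_k$ do not involve these components.

For $l\ge k-1$, either $\Delta_l\in E_{j+1}\oplus\dots\oplus E_J$ or $\|\Delta_l\|\ge\xi_j$. In both cases $|\pi_l(Y_k-X_k)|\le0.01$. It follows that

$$|\tilde\sigma_l(Y_k)-\tilde\sigma_l(X_k)|\le0.02\quad(l\ge k),\qquad\tilde\sigma_l(Y_k)\ge0\quad(l<k).\tag{3.14}$$

These statements also hold for $k=0$.

*Step 4. The mapping $T_1$.* Define

$$q=v_*+520\sum_{h=1}^J\xi_h\mathbf 1^h+\|v_*\|f',$$

$$\psi(w)=\phi(w)-\frac{\phi(v_*)}{\|v_*\|}\langle f',w\rangle,\qquad\sigma_k=\frac{\tilde\sigma_k}{|\tilde\sigma_k(Y_k)|}\quad(0\le k<m).$$

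We check the hypotheses of Lemma 2.4. Since $\psi(q)=0$ and $\psi(Y_k)=\phi(Y_k)$, condition (a) follows from (3.13). Condition (b) follows from (3.10) and (3.14), because $0.52/0.98<0.6$. For (c), note that $\tilde\sigma_k(0)=4.5$. Also $\pi_l(q)=520$ for $l\ge0$, so (3.6) gives $\tilde\sigma_k(q)\ge4.5$. Dividing by $|\tilde\sigma_k(Y_k)|\le1.02$ proves (c).

Let $T_1$ and $s_*$ be given by that lemma. Set $x_0=s_*f$ and $T_i=I$ for $i\ge3$. The point $p=q-\rho^2f$ is fixed by $T_1$ and satisfies $Ap=0$, so $p\in F$. Furthermore,

$$\ell^2\|q\|^2=8\varepsilon_0^2+3\cdot520^2\sum_{j=1}^J\varepsilon_j^2<10^6\sum_{j=1}^J\varepsilon_j^2.$$

Since $\|x_0-p\|\le\|q\|+\rho^2+\rho^3$, inequality (3.4) holds for small $\rho$.

*Step 5. The run of (1.1).* We have $x_1=s_*f$, so $C_2=\{w+sf:s\le0\}$ and $x_2=0$.

Suppose that each subsequent cut made so far either does not involve $s$ or has the form in Lemma 2.4(iii). If $w+sf\in C_n$, then $s\le0$, and hence $w\in C_n$. Moreover, $w$ is at least as close to $x_0$ as $w+sf$ is. Thus $x_n$ is the point of least norm in $C_n\cap E$.

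The cut in Lemma 2.4(iii) meets $E$ in $K_k$, and the cuts of the identity are all of $H$. By induction and Step 3, the nontrivial cuts therefore meet $E$ in exactly the sets (3.11), in that order. Consequently,

$$x_{kN+2}=X_k\quad(1\le k\le m),$$

$$x_n=Y_k\quad(kN+3\le n\le(k+1)N+1,\ 0\le k\le m).$$

The iterates in $I_0$ are $s_*f$, $0$ and $X_0$. At each of them $\|Ax_n\|\ge\varepsilon_0$, by Step 1. For $j\ge1$, the iterates in $I_j$ are the points $X_k,Y_k$ with $(j-1)W<k\le jW$. By (3.8) and (3.13), they satisfy

$$\|Ax_n\|\ge2\varepsilon_j-0.12\,\ell\xi_j\ge\varepsilon_j.$$

This proves (3.5). □

For fixed $N,L,D$ and fixed parameter sequences, let $n(\varepsilon)$ be the supremum of the first index $n$ with $r(x_n)<\varepsilon$. The supremum is taken over all Hilbert spaces and all runs with $\|x_0-P_Fx_0\|\le D$. The symbol $\asymp$ denotes equality up to absolute positive factors.

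**Corollary 3.1.** *Let $N\ge2$, $L\ge2$ and $0<\varepsilon\le10^{-8}LD$, and assume (1.2).*

(i) *If $\alpha_n=\alpha$ for all $n$, then*

$$n(\varepsilon)\asymp\frac{NLD^2}{\alpha\varepsilon^2}\log\frac1{\alpha L}.$$

(ii) *For every choice of steps $\alpha_n\le(1+L)^{-2}$,*

$$n(\varepsilon)\ge c\,N(L^3\log L)\frac{D^2}{\varepsilon^2}$$

*with an absolute $c>0$. This order is attained by $\alpha_n=\frac12(1+L)^{-2}$. In contrast, $\alpha_n=1/(4L)$ gives $n(\varepsilon)\asymp NL^2D^2/\varepsilon^2$.*

(iii) *For every $n\ge N+2$, the supremum of $r(x_n)$ over the same runs lies between $10^{-8}LD$ and $2LD$.*

**Proof.** By (3.1), at most $2\cdot10^6(LD/\varepsilon)^2$ blocks contain an iterate with residual at least $\varepsilon$. Each block has at most $NW$ indices. Conversely, apply Theorem 3.2 with $\varepsilon_j=\varepsilon$ and $J=\lfloor(10^{-8}LD/\varepsilon)^2\rfloor$. Together with (2.1), this proves (i).

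The lower bound in (ii) follows in the same way with $\alpha=(1+L)^{-2}$, for which $W\asymp L\log L$. The rest of (ii) follows from (i).

For (iii), choose $J$ with $n\in I_J$. In Theorem 3.2, take $\varepsilon_J$ just below $10^{-8}LD$ and the other levels sufficiently small. The upper bound holds because (2.4) gives $\|x_n-P_Fx_0\|\le D$. □

**Remark 3.1.** By (iii), no uniform estimate for a late iterate improves on the trivial bound $r(x_n)\le2LD$ by more than an absolute factor. By (ii), the step restriction in Theorem 1.1 costs a factor of order $L\log L$. The larger step $1/(4L)$ still gives convergence to $P_Fx_0$. Indeed, $\{x_n\}$ is Cauchy by (2.4), its limit lies in $F$ by (3.1), and $\|x_n-x_0\|\le\|P_Fx_0-x_0\|$.

We next show that Theorem 3.2 needs at least two mappings.

**Theorem 3.3.** *For $N=1$, Theorem 3.1 remains true when $W$ is replaced by $W_1=\lceil1/(\alpha L)\rceil$ in the definition of the blocks.*

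**Proof.** It suffices to prove (3.2) with $W_1$ in place of $NW$. Put $r=r(x_n)$, $\Delta=t_{n+W_1}-t_n$ and $\tau_k=t_{k+1}-t_k$, and suppose that $L\sqrt\Delta<10^{-3}r$. All step indices below lie in $[n,n+W_1)$.

As in (3.3), $0.99r\le r_k\le1.01r$. Hence $\|g_k\|\le2r$ and $\delta_k\ge\alpha r^2/40$. Since $\delta_k\le\|g_k\|\sqrt{\tau_k}$, Lemma 2.1 also gives $\|y_k-x_k\|\le52\sqrt{\tau_k}$. Thus, for $i<k$,

$$\|g_k-g_i\|\le106L\left(\sqrt{t_k-t_{i+1}}+\sqrt{\tau_i}+\sqrt{\tau_k}\right).\tag{3.15}$$

Fix $k$. For $0\le s\le\delta_k$, define

$$\Phi(s)=\min\{\|w-x_0\|^2:w\in C_k,\ \langle g_k,x_k-w\rangle\ge s\}.$$

This function is convex and strictly increasing, with $\Phi(0)=t_k$ and $\Phi(\delta_k)=t_{k+1}$. Let $s$ be an interior point at which it is differentiable. Let $w$ be the minimizer, and put $t=\Phi(s)$.

Let $j\in[n,k]$ be the least index such that $w$ satisfies the cuts of steps $j,\dots,k-1$ strictly. Then $w+h(x_j-w)\in C_k$ for small $h>0$. With $b=\langle g_k,x_j-w\rangle$, convexity of the squared norm gives $\Phi(s-hb)\le t-h(t-t_j)$. Therefore

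$$\Phi'(s)\,b\ge t-t_j>0.$$

If $j=n$, then $b\le2r\sqrt{t-t_n}$ by (2.4). If $j>n$, the cut of step $i=j-1$ holds with equality at $w$ and is satisfied by $x_j$. Hence $\langle g_i,x_j-w\rangle\le0$, and $b\le\|g_k-g_i\|\sqrt{t-t_j}$. By (3.15), in either case

$$\frac1{\Phi'(s)}\le\frac{2r}{\sqrt{t-t_n}}+106L\left(1+\Theta(t)+\sqrt{\frac{\tau_k}{t-t_k}}\right),\tag{3.16}$$

where

$$\Theta(t)=\max_{i:\ t_{i+1}<t}\sqrt{\frac{\tau_i}{t-t_{i+1}}}$$

and an empty maximum is zero.

The set $\{\Theta>u\}$ is covered by intervals of total length $\sum_i\tau_i/u^2=\Delta/u^2$. Consequently,

$$\int_{t_n}^{t_n+\Delta}\Theta(t)\,dt\le\int_0^\infty\min\{\Delta,\Delta/u^2\}\,du=2\Delta.$$

Multiply (3.16) by $\Phi'(s)$, integrate over $s$, and sum over $k$. We obtain

$$\frac{r^2}{40L}\le\sum_k\delta_k\le4r\sqrt\Delta+530L\Delta<\frac{r^2}{200L},$$

a contradiction. □

**Remark 3.2.** For one mapping, a constant step $\alpha$ and $\varepsilon\le LD$, it follows that $n(\varepsilon)=O(LD^2/(\alpha\varepsilon^2))$. We do not prove a matching lower bound for $N=1$. In the range of Corollary 3.1(i), the upper bound already shows that a second mapping increases the worst-case number of cycles by at least a constant multiple of $\log(1/(\alpha L))$.

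Finally, we turn to common zeros of monotone $L$-Lipschitz operators $A_1,\dots,A_N:H\to H$. The scheme of [10, Theorem 3.2] is (1.1) with its first two lines replaced by

$$z_n=x_n-\beta_nA_{[n]}x_n,\qquad y_n=x_n-\alpha_nA_{[n]}z_n.\tag{3.17}$$

When $\beta_n>0$, this differs from (1.1) applied to $T_i=I-A_i$, but the same bounds hold.

**Theorem 3.4.** *Under their respective assumptions on $N$, $L$ and the parameters, Theorems 3.1–3.3 and Corollary 3.1 hold for the scheme (3.17) and monotone $L$-Lipschitz operators, with $F=\bigcap_iA_i^{-1}(0)\ne\emptyset$ and $r(x)=\max_i\|A_ix\|$.*

**Proof.** The cuts have the form given in Section 2, now with $d=Az$. Since $\|d-Ax\|\le L\beta_n\|Ax\|\le0.1\|Ax\|$, Lemma 2.1 and the upper bounds are unchanged.

In the proof of Lemma 2.4, we now have $d=b-\beta_nSb$. The factor $1+\beta_n$ becomes $1$ and the term $\beta_n^2L$ disappears, so (2.6) and (2.7) remain valid. The operators $A_1=S+\mathcal G$ and $A_2=A$ have Lipschitz constants at most $2$ and $12\ell$, both of which are at most $L$. With $A_i=0$ for $i\ge3$, the proof of Theorem 3.2 applies as written. □
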